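# An exact sign-stability criterion for nonlinear time-varying networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of large networks often specify the sign of every interaction but few magnitudes. We consider nonlinear time-varying systems with bounded Jacobian whose interactions have prescribed signs and stay away from zero. The only numerical data are bounds on the self-loops and on how fast the ratio of two reciprocal interactions may change. We give necessary and sufficient conditions for all systems consistent with these data to be contracting. Besides the classical sign and cycle conditions, they consist of an inequality for each pair of nodes in the same feedback chain, and a three-color test that decides which nodes may lack a self-loop. This corrects and extends a sufficient criterion of Angulo and Slotine. The color test is strictly more demanding than the classical one for constant matrices, even when the ratios are constant.

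## I. Introduction

In a food web or a regulatory network, it is far easier to learn whether one component promotes or inhibits another than to measure by how much. The strengths also depend on the state and on a changing environment. A stability criterion for such a system should therefore cover every model compatible with the little that is known.

For constant matrices the problem is solved. Quirk and Ruppert [1] showed that a sign pattern with negative diagonal forces stability exactly when reciprocal interactions have opposite signs and no cycle has length three or more. Jeffries, Klee and van den Driessche [2], [3] completed the theory with combinatorial tests for patterns in which some self-loops are missing. Related graph reductions are known for Volterra prey–predator models [4]; see [5] for a recent survey. For time-varying linear systems, the zero patterns that force observability were characterized in [6], without using signs or any relation between reciprocal interactions.

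The closest earlier work is that of Angulo and Slotine [7], who studied general nonlinear time-varying systems using contraction theory [8]. Their criterion asks every node for a negative self-loop that dominates the logarithmic derivatives of the "asymmetries" between the node and its neighbors. It is stated as a sufficient condition, and it does not apply if a single self-loop is missing. We will also see that it needs correction when the asymmetries vary along a long chain.

This note gives a necessary and sufficient criterion for the class of systems with bounded Jacobian, interactions of fixed sign bounded away from zero, and given bounds on the self-loops and on the variation of the asymmetries. The damping required is governed by distances in the network. Self-loops may be missing, but the classical tests no longer tell where: the two classical obstructions to stability can combine into a new one when the weights vary in time. Section II states the results and Section III proves them. Section IV compares them with the earlier criteria and gives extensions, and Section V concludes.

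## II. Problem statement and main results

Let $\mathcal G$ be a directed network on the nodes $1,\dots,n$, in which each edge $j\to i$, $i\ne j$, has a sign $\sigma_{ij}=\pm1$. Self-loops are described separately below. Two nodes are *neighbors* if both edges between them are present. We are given a real number $\alpha_i$ for each node and a number $\rho_{ij}=\rho_{ji}\ge0$ for each pair of neighbors.

Consider the system
$$\dot x=f(x,t),\qquad x\in\mathbb R^n,\quad t\ge0, \tag{1}$$
with $f$ smooth and Jacobian $A=(a_{ij})=\partial f/\partial x$. A dot over a function of $(x,t)$ denotes its derivative along (1). Following [7], the *asymmetry* between neighbors $i,j$ is $b_{ij}=|a_{ji}/a_{ij}|$.

**Definition 1.** System (1) is *admissible* for $(\mathcal G,\alpha,\rho)$ if $A$ is bounded and:

- (A1) for $i\neq j$, $\inf\sigma_{ij}a_{ij}>0$ if $j\to i$ is an edge, and $a_{ij}\equiv0$ otherwise;
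- (A2) $a_{ii}\le-\alpha_i$ everywhere;
- (A3) $\sup|\dot b_{ij}/b_{ij}|<\rho_{ij}$ if $\rho_{ij}>0$, and $b_{ij}$ is constant if $\rho_{ij}=0$.

The bound on $A$ and the infima in (A1) may depend on the system. Only the ratios of reciprocal interactions have a limit on their speed.

**Definition 2.** System (1) is *contracting*, with rate $\lambda>0$, if there is $K$ such that all solutions $x,x'$ satisfy
$$|x(t)-x'(t)|\le Ke^{-\lambda(t-s)}|x(s)-x'(s)|,\qquad t\ge s\ge0 .$$

We call the strongly connected components of $\mathcal G$ its *feedback chains*, or simply chains. If $\mathcal G$ has no cycle of length three or more, the neighbor relation makes each chain a tree (Lemma 1). For $i,j$ in the same chain we then write $\rho(i,j)$ for the sum of the numbers $\rho_{uv}$ along the path from $i$ to $j$, with $\rho(i,i)=0$. Node $i$ is *damped* if $\alpha_i>0$.

**Definition 3.** A *coloring* declares each node *silent*, *biased* or *oscillating*, subject to the following rules. Nodes that are not silent are called *active*.

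- (C1) Damped nodes are silent.
- (C2) No two biased nodes are neighbors.
- (C3) Every oscillating node has an oscillating neighbor or at least two biased neighbors.
- (C4) A silent node that has an active neighbor has two active neighbors of the same color.

Our main result is the following.

**Theorem 1.** *All systems admissible for $(\mathcal G,\alpha,\rho)$ are contracting if and only if:*

- *(i) $\sigma_{ij}=-\sigma_{ji}$ for all neighbors $i,j$;*
- *(ii) $\mathcal G$ has no simple directed cycle of length three or more;*
- *(iii) for all $i,j$ in the same chain, including $i=j$,*
$$\alpha_i+\alpha_j\ \ge\ \tfrac12\,\rho(i,j);$$
- *(iv) no coloring has an active node.*

*If one of these conditions fails, some admissible linear system with periodic coefficients has a solution that does not tend to zero.*

Setting $\rho=0$ gives a criterion that involves signs only.

**Corollary 1.** *Let all $\alpha_i\ge0$. All admissible systems with constant asymmetries are contracting if and only if (i), (ii) and (iv) hold.*

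If every node is damped, (iv) is automatic and the sufficiency in Corollary 1 is that of [7, Corollary 1]. We can also determine the best rate that holds for all interaction strengths.

**Theorem 2.** *Assume (i) and (ii), and let*
$$\lambda_*=\min_{i,j}\Big\{\frac{\alpha_i+\alpha_j}{2}-\frac{\rho(i,j)}{4}\Big\}, \tag{2}$$
*where $i,j$ lie in the same chain and may coincide.*

- *(a) Every admissible system is contracting with every rate $0<\lambda<\lambda_*$.*
- *(b) For every real $\lambda>\lambda_*$, some admissible linear periodic system has a Floquet exponent with real part greater than $-\lambda$.*

*Example 1:* Consider the path
$$\dot x_i=k_{i-1}(t)x_{i-1}-k_i(t)x_{i+1}-F_i(x_i,t),\qquad i=1,\dots,n,$$
where the terms in $x_0$ and $x_{n+1}$ are omitted. Suppose that the $k_i$ and $\partial F_2/\partial x_2$ lie between two positive constants, and that $F_i$ depends only on $t$ for $i\ne2$. The asymmetries equal one and only node 2 is damped.

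Let $n=4$. If node 1 is silent, (C4) silences the whole path. Otherwise node 1 is biased by (C3), and node 3 is biased by (C4). Then each of the three colors for node 4 violates a rule. The system is therefore contracting, however fast the $k_i$ vary.

For $n=6$, the sequence (biased, silent, biased, oscillating, oscillating, oscillating) is a coloring. The proof below then yields positive periodic $k_i$ for which the system with $F_2=x_2$ is not contracting. Yet every constant matrix with this sign pattern is Hurwitz (Section IV-B).

The proof starts from coordinates in which the interactions within a chain conserve energy. Strong interactions can then carry this energy to whichever node is least damped at each moment, which leads to (iii). Under (iii) the energy cannot grow, and contraction fails only if some motion avoids the damped nodes forever. We show that every such motion defines a coloring, and that every coloring with an active node produces such a motion.

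## III. Proof of the main results

### A. Feedback chains and their diagonal metrics.

This subsection follows [7], [8], with the uniformity of the estimates made explicit.

**Lemma 1.** *Assume (ii). Then each chain is a tree all of whose edges are reciprocal. Suppose also that $A$ is bounded and that, along every trajectory, the diagonal block of $\dot\delta=A\delta$ belonging to each chain has a transition matrix bounded by $Ke^{-\lambda_0(t-s)}$. If $K$ and $\lambda_0>0$ do not depend on the trajectory, then (1) is contracting with every rate $0<\lambda<\lambda_0$.*

*Proof.* An edge inside a strongly connected component lies on a simple directed cycle. That cycle has length two, so the edge is reciprocal. An undirected cycle of reciprocal edges would violate (ii), so each chain is a tree.

For a suitable order of the chains, $A$ is block triangular. Variation of constants, applied block by block, bounds the full transition matrix by $K'(1+t-s)^ne^{-\lambda_0(t-s)}$. This matrix is the derivative of the flow with respect to the state at time $s$. Integrating it along the segment from $x(s)$ to $x'(s)$ proves the claim. ∎

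For counterexamples it suffices to construct a linear system on one chain. Give all remaining edges the constant weights $\sigma_{ij}$, and all remaining nodes $a_{ii}=-\alpha_i$. By block triangularity, every solution on the chain extends to a solution of the whole system.

Now assume (i) and (ii), and fix a chain. Since it is a tree and $b_{ji}=1/b_{ij}$, there are positive functions $d_i(x,t)$ with
$$d_i/d_j=b_{ij}\qquad\text{for all neighbors } i,j. \tag{3}$$
They are unique up to a common factor. We will fix this factor so that each $d_i$ is a product of powers of asymmetries, and hence lies between two positive constants. In the coordinates $y_i=\sqrt{d_i}\,\delta_i$, the block of the chain becomes
$$\dot y=(S-\Gamma)y,\qquad \Gamma=\operatorname{diag}(\gamma_i),\qquad \gamma_i=-a_{ii}-\frac{\dot d_i}{2d_i}. \tag{4}$$
Here $s_{ij}=\sqrt{b_{ij}}\,a_{ij}=\sigma_{ij}\sqrt{|a_{ij}a_{ji}|}$ for neighbors, and $s_{ij}=0$ otherwise. By (i), $S$ is skew-symmetric, so
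$$\frac{d}{dt}|y|^2=-2\sum_i\gamma_iy_i^2. \tag{5}$$

A *periodic coupling* on a signed tree is a smooth, 1-periodic, skew-symmetric matrix $S(t)$ with $\sigma_{ij}s_{ij}>0$ for neighbors and all other entries zero. Given such an $S$ and positive functions $d_i(t)$, the interactions $a_{ij}=s_{ij}\sqrt{d_j/d_i}$ have the prescribed signs and the asymmetries (3). We write $\mathbf e_i$ for the standard basis vectors.

### B. The damping needed to offset varying asymmetries.

Let $\mu=\max_i(-\gamma_i)$. By (5),
$$|y(t)|\le |y(s)|\exp\int_s^t\mu . \tag{6}$$
We first show that this estimate is sharp. The argument is a large-gain version of Millionshchikov's method of rotations [9].

**Proposition 1.** *Let the $\gamma_i(t)$ be smooth and 1-periodic. For every $\varepsilon>0$ there is a periodic coupling $S$ for which (4) has a Floquet exponent with real part greater than $\int_0^1\mu-\varepsilon$.*

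*Proof.* By uniform continuity, we can divide $[0,1]$ into consecutive intervals $I_1,\dots,I_N$ and choose nodes $i_1,\dots,i_N$ such that
$$\Lambda:=-\sum_k\int_{I_k}\gamma_{i_k}>\int_0^1\mu-\varepsilon .$$
Put $i_{N+1}=i_1$ and $E_k=\exp(-\int_{I_k}\Gamma)$.

For neighbors $i,j$, consider a pulse $w(t)\sigma_{ij}(\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top)$, where $w\ge0$ is smooth, compactly supported and has integral $\pi/2$. It generates a quarter turn that exchanges $\mathbf e_i$ and $\mathbf e_j$ up to sign. Successive pulses along the path from $i_k$ to $i_{k+1}$ thus generate an orthogonal matrix $R_k$ with $R_k\mathbf e_{i_k}=\pm\mathbf e_{i_{k+1}}$. The matrix
$$M=R_NE_N\cdots R_1E_1$$
has the eigenvector $\mathbf e_{i_1}$, with eigenvalue $\pm e^{\Lambda}$.

Place the pulses for $R_k$ inside the last $\nu$ time units of $I_k$, and add $\nu\sigma_{ij}$ to $s_{ij}$ on every edge at all times. This defines a periodic coupling. The pulses alone generate an orthogonal flow, and the other terms of (4) are bounded as $\nu\to0$. By Gronwall's inequality, the transition matrix across the $k$-th window is therefore $R_k+O(\nu)$. Across the rest of $I_k$ it is $E_k+O(\nu)$. So the monodromy matrix tends to $M$, and the claim follows from the continuity of the spectral radius. ∎

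Next we choose the common factor in (3). The choice amounts to locating a center of a weighted tree, a classical problem [10].

**Lemma 2.** *On a chain, suppose that $a_{ii}\le-\alpha_i$ and $|\dot b_{ij}/b_{ij}|\le\rho_{ij}$. Let $\lambda_0$ be the minimum in (2) over this chain. Then the $d_i$ can be chosen so that $\gamma_i\ge\lambda_0$ for all $i$.*

*Proof.* Put $r_i=2(\alpha_i-\lambda_0)$. Then $r_i+r_j\ge\rho(i,j)$ for all $i,j$, with equality for some pair $p,q$. In particular $r_i\ge0$.

Regard each edge $\{u,v\}$ as a segment of length $\rho_{uv}$. Choose a point $c$ on the path from $p$ to $q$ at distance $r_p$ from $p$ and $r_q$ from $q$. For any node $i$, the point $c$ lies on the path from $i$ to $p$ or on the path from $i$ to $q$. In the first case
$$\operatorname{dist}(i,c)=\rho(i,p)-r_p\le r_i,$$
and the second case gives the same bound.

Suppose that $c$ lies on the edge $\{u,v\}$, a fraction $\theta$ of the way from $u$. If $c$ is a node, take $u=v=c$. Normalize (3) by $d_u^{1-\theta}d_v^{\theta}=1$. Then $\ln d_i=(1-\theta)\ln(d_i/d_u)+\theta\ln(d_i/d_v)$, so
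$$|\dot d_i/d_i|\le(1-\theta)\rho(i,u)+\theta\rho(i,v)=\operatorname{dist}(i,c)\le r_i .$$
Hence $\gamma_i\ge\alpha_i-r_i/2=\lambda_0$. ∎

*Proof of Theorem 2.* Part (a) follows from Lemma 2, (5) and Lemma 1.

For (b), let $p,q$ attain the minimum in (2), and work on their chain. For each node $i$ put $\tau_i=\rho(p,i')$, where $i'$ is the first node at which the path from $i$ to $p$ meets the path from $p$ to $q$. Choose a smooth 1-periodic function $g$ with
$$\max|\dot g|<1,\qquad g(\tfrac12)-g(0)>\tfrac12-\varepsilon .$$
Set $d_i=e^{\tau_ig(t)}$ and $a_{ii}=-\alpha_i$. For neighbors, $|\tau_i-\tau_j|$ equals $\rho_{ij}$ or zero, so (A3) holds.

Now $\gamma_p=\alpha_p$ and $\gamma_q=\alpha_q-\rho(p,q)\dot g/2$. Using $\mu\ge-\gamma_q$ on $[0,\frac12]$ and $\mu\ge-\gamma_p$ on $[\frac12,1]$, we get
$$\int_0^1\mu\ \ge\ -\frac{\alpha_p+\alpha_q}{2}+\frac{\rho(p,q)}{2}\Big(\frac12-\varepsilon\Big)=-\lambda_*-\frac{\varepsilon\rho(p,q)}2 .$$
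For small $\varepsilon$, Proposition 1 supplies the required interactions. The change of coordinates is periodic, so it preserves the Floquet exponents. ∎

### C. From persistent motions to colorings.

We use the standard device of passing to a limiting equation [11].

**Proposition 2.** *Suppose that a chain has no coloring with an active node, and let $0<\ell\le L$. There are $K,\lambda_0>0$ with the following property. If $S(t),\Gamma(t)$ in (4) are continuous and satisfy*
$$\ell\le\sigma_{ij}s_{ij}\le L\ \text{ for neighbors},\qquad 0\le\gamma_i\le L,\qquad \gamma_i\ge\ell\ \text{ for damped } i,$$
*then every solution satisfies $|y(t)|\le Ke^{-\lambda_0(t-s)}|y(s)|$ for $t\ge s$.*

*Proof.* By (5), $|y|$ is nonincreasing. It suffices to find an integer $k\ge2$ such that $|y(s+k)|^2\le(1-1/k)|y(s)|^2$ for all such systems, all solutions and all $s$.

Suppose there is none. After shifting time, we obtain for each $k$ matrices $S^k,\Gamma^k$ and a solution $y^k$ with $|y^k(0)|=1$ and $|y^k(k)|^2>1-1/k$. By (5),
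$$2\int_0^k\sum_i\gamma_i^k\,(y_i^k)^2<\frac1k . \tag{7}$$
The $y^k$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, on every bounded interval, $y^k\to y$ uniformly and $S^k\to S$ weak-$*$ in $L^\infty$. The limit $S$ is skew-symmetric and has the same zero pattern and bounds almost everywhere. Since $\gamma_i^2\le L\gamma_i$, (7) gives $\Gamma^ky^k\to0$ in $L^2$ on bounded intervals. Passing to the limit in the integral form of (4), and using (7) again, we obtain
$$\dot y=Sy\ \text{ a.e. on }[0,\infty),\qquad |y|\equiv1,\qquad y_i\equiv0\ \text{ for damped } i .$$

Declare node $i$ silent if $y_i\equiv0$, biased if $\inf_{t\ge0}|y_i(t)|>0$, and oscillating otherwise. Some node is active, and (C1) holds. We verify the other rules.

(C2) Suppose that neighbors $i,j$ are both biased. Delete the edge between them, and let $W$ be the sum of $y_v^2$ over the subtree containing $i$. Then $\dot W=2s_{ij}y_iy_j$ has constant sign and is bounded away from zero. This contradicts $0\le W\le1$.

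(C3) Suppose that $i$ is oscillating and violates the rule. If it has no active neighbor, $y_i$ is constant, so $i$ is silent or biased. Otherwise its only active neighbor $j$ is biased, and $\dot y_i=s_{ij}y_j$ makes $y_i$ unbounded. Both cases are impossible.

(C4) At a silent node $w$ we have $\sum_js_{wj}y_j=0$ almost everywhere. So $w$ cannot have exactly one active neighbor. If it has exactly two, $q$ and $r$, then $(\ell/L)|y_r|\le|y_q|\le(L/\ell)|y_r|$, and they have the same color. Among three or more active neighbors, two share a color.

We have found a coloring with an active node, a contradiction. ∎

### D. From colorings to persistent motions.

A *motion* on a signed tree is a periodic coupling $S$ together with a 1-periodic solution of $\dot y=Sy$. It *realizes* an assignment of colors if:

- $y_i\equiv0$ at silent nodes;
- $y_i$ has no zeros at biased nodes;
- $y_i$ has zeros, all of them simple, at oscillating nodes.

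We build motions by attaching small pieces that are driven by the part already built. The next lemma shows that the feedback from the new piece can be compensated.

**Lemma 3.** *Let a tree $T$ consist of two trees $T_0,T_1$ joined by an edge between $i\in T_0$ and $j\in T_1$. Let $(S_0,u)$ be a motion on $T_0$, let $S_1$ be a periodic coupling on $T_1$, and let $\kappa$ be smooth and 1-periodic with $\sigma_{ji}\kappa>0$. Suppose that*
$$\dot z=S_1z+\kappa\,u_i\,\mathbf e_j \tag{8}$$
*has a 1-periodic solution $z$, and that all zeros of all components of $(u,z)$ are simple. Then $T$ carries a motion in which each component has only simple zeros, as many per period as the corresponding component of $(u,z)$.*

*Proof.* Consider the system
$$\dot u=S_0u-\varepsilon^2\kappa z_j\mathbf e_i,\qquad \dot z=S_1z+\kappa u_i\mathbf e_j . \tag{9}$$
With $\xi=(u,z)$, write it as $\dot\xi=\sum_ew_e(t)B_e(\varepsilon)\xi$. The sum runs over the $|T|-1$ edges, and $w_e>0$ is the absolute value of $\kappa$ or of the relevant entry of $S_0$ or $S_1$. For any choice of the $w_e$, the quantity
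$$Q_\varepsilon=|u|^2+\varepsilon^2|z|^2$$
is conserved. Let $\bar\xi=(\bar u,\bar z)$ be the given periodic solution at $\varepsilon=0$, and let $X(t,s)$ be the transition matrix of (9) at $\varepsilon=0$.

Choose $t_0\in(0,1)$ at which no component of $\bar\xi$ vanishes. The vectors $B_e(0)\bar\xi(t_0)$ are linearly independent. To see this, root $T$ at $i$ and suppose that $\sum_ec_eB_e(0)\bar\xi(t_0)=0$. At a node $v\ne i$ with parent $v'$, this sum equals $\pm c_{vv'}\bar\xi_{v'}(t_0)$ plus terms from the edges between $v$ and its children. Working up from the leaves shows that every $c_e$ is zero.

Let $\psi\ge0$ be a smooth bump of integral one supported in $(0,1)$ near $t_0$, extended periodically. Replace each $w_e$ by $w_e+\beta_e\psi$. Let $\Phi(\beta,\varepsilon)$ be the state at time 1 of the solution starting at $\bar\xi(0)$. Then $\Phi(0,0)=\bar\xi(0)$ and
$$\frac{\partial\Phi}{\partial\beta_e}(0,0)=\int_0^1\psi(t)\,X(1,t)B_e(0)\bar\xi(t)\,dt .$$
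Fix $\psi$ with support so small that these $|T|-1$ vectors are independent. Conservation of $Q_0$ puts them in the hyperplane $\{(u,z):\bar u(0)^\top u=0\}$, so they form a basis of it.

Since $|\bar u|$ is a nonzero constant, there is $m\in T_0$ with $\bar u_m(0)\ne0$. Deleting coordinate $m$ is injective on the hyperplane. By the implicit function theorem there is a continuous $\beta(\varepsilon)$, with $\beta(0)=0$, such that $\Phi(\beta(\varepsilon),\varepsilon)$ agrees with $\bar\xi(0)$ in all coordinates other than $m$. Conservation of $Q_\varepsilon$ then gives $\Phi_m^2=\bar u_m(0)^2$, and continuity gives $\Phi_m=\bar u_m(0)$ for small $\varepsilon$.

Thus, for small $\varepsilon>0$, the modified system (9) has positive weights and a 1-periodic solution $(u,z)$. This solution tends to $\bar\xi$ in $C^1$, so its zeros remain simple and their number is unchanged. Finally, $y=(u,\varepsilon z)$ satisfies a skew-symmetric system with $s_{ji}=-s_{ij}=\varepsilon\kappa$, where $\kappa$ is the modified weight. This is the required motion. ∎

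**Lemma 4.** *If all nodes of a tree are active and (C2) and (C3) hold, the colors are realized by a motion.*

*Proof.* We grow a subtree $T_0$ carrying a motion $(S_0,u)$ that realizes the colors of its nodes. If some node is biased, start from that node with $u\equiv1$. Otherwise, by (C3), there are two oscillating neighbors, and we start from a uniform rotation of period one on that edge.

Let $j\notin T_0$ be a neighbor of $i\in T_0$. There are two cases.

*Node $i$ is oscillating.* Take $T_1=\{j\}$. Since $u_i$ takes both signs, there is a smooth 1-periodic $\kappa$ with $\sigma_{ji}\kappa>0$ and $\int_0^1\kappa u_i=0$. For any constant $c$,
$$z(t)=c+\int_0^t\kappa u_i$$
is a nonconstant periodic solution of (8) with finitely many critical values. If $j$ is biased, take $c$ so large that $z$ has no zeros. If $j$ is oscillating, choose $c$ so that zero is attained and is not a critical value.

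*Node $i$ is biased.* By (C2), $j$ is oscillating. By (C3), it has a neighbor $h\ne i$, and $h\notin T_0$ because the graph is a tree. Take $T_1=\{j,h\}$, with $s_{hj}=-s_{jh}=\omega:=2\pi\sigma_{hj}$ and $\kappa=\sigma_{ji}/|u_i|$. Then $\kappa u_i$ is a constant $\eta=\pm1$, and (8) reads
$$\dot z_j=-\omega z_h+\eta,\qquad \dot z_h=\omega z_j .$$
It has the 1-periodic solutions
$$z_j=R\sin\omega t,\qquad z_h=\eta/\omega-R\cos\omega t .$$
Take $0<R<1/(2\pi)$ if $h$ is biased, and $R>1/(2\pi)$ if $h$ is oscillating.

In both cases Lemma 3 gives a motion realizing the colors on $T_0\cup T_1$. After finitely many steps the tree is exhausted. ∎

**Proposition 3.** *If a chain has a coloring with an active node, it carries a motion with $y\not\equiv0$ and $y_i\equiv0$ at every damped node.*

*Proof.* We first simplify the coloring. Suppose that a silent node $w$ has three or more active neighbors. Keep two of the branches at $w$ whose first nodes are active and of the same color, and make all other branches silent. Rules (C1)–(C4) still hold, and the set of active nodes becomes smaller but stays nonempty. By repeating this we may assume:

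- (C4′) every silent node has either no active neighbor or exactly two, which have the same color.

We now show, by induction on the number of nodes, that any assignment satisfying (C2), (C3) and (C4′) on a tree is realized by a motion. If no node is silent, this is Lemma 4. Otherwise, delete a silent node $w$. The three rules hold on each remaining branch, so each branch carries a motion that realizes its colors. Put $y_w\equiv0$. The equations on the branches then hold whatever the weights at $w$, and it remains to choose these weights so that
$$\sum_js_{wj}y_j\equiv0. \tag{10}$$
For silent neighbors $j$, take $s_{wj}=\sigma_{wj}$. If $w$ has no active neighbor, we are done.

Otherwise, let $q,r$ be its two active neighbors. We arrange that $y_q/y_r$ extends to a smooth function without zeros. If both are biased, this already holds. If both are oscillating, we change time separately on their branches. A branch motion can be replaced by
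$$\big(\dot\varphi(t)\,S(\varphi(t)),\ y(\varphi(t))\big),$$
where $\varphi$ is smooth, $\dot\varphi>0$, and $\varphi(t+1)=\varphi(t)+m$ for a positive integer $m$. The result is a motion realizing the same colors, with $m$ times as many zeros per period. We use this first to give $y_q$ and $y_r$ the same number of zeros per period. We use it again, with $m=1$, to make the zeros coincide. The zeros are simple, so the quotient is now smooth and never zero.

Changing the sign of $y$ on the branch of $r$ if necessary, we may assume that $\sigma_{wq}\sigma_{wr}\,y_q/y_r<0$. The weights
$$s_{wq}=\sigma_{wq},\qquad s_{wr}=-\sigma_{wq}\,y_q/y_r$$
are smooth and 1-periodic, have the prescribed signs, and satisfy (10). Setting $s_{jw}=-s_{wj}$ completes the induction. ∎

### E. Completion of the proof of Theorem 1.

*Sufficiency.* Assume (i)–(iv), and fix an admissible system and a chain. Let $\tilde\rho_{ij}=\sup|\dot b_{ij}/b_{ij}|$, and define $\tilde\rho(i,j)$ by summing along paths. By (A3), for every pair of nodes,
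$$\tilde\rho(i,j)<\rho(i,j)\qquad\text{or}\qquad\tilde\rho(i,j)=\rho(i,j)=0. \tag{11}$$
Condition (iii) with $i=j$ gives $\alpha_i\ge0$.

If all nodes of the chain are damped, (iii) and (11) give $\alpha_i+\alpha_j>\tilde\rho(i,j)/2$ for all $i,j$. Lemma 2, applied with $\tilde\rho$, bounds all $\gamma_i$ below by a positive constant, and (5) gives exponential decay.

If some node $r$ of the chain has $\alpha_r=0$, normalize (3) by $d_r=1$. Then
$$\gamma_i\ge\alpha_i-\tfrac12\tilde\rho(r,i),\qquad\text{while}\qquad\alpha_i\ge\tfrac12\rho(r,i)$$
by (iii). By (11), all $\gamma_i$ are nonnegative, and those of damped nodes are bounded away from zero. The $\gamma_i$ are also bounded above, and on edges the $\sigma_{ij}s_{ij}$ lie between two positive constants. A coloring of the chain extends to the network by making all other nodes silent, so (iv) holds on the chain. Proposition 2 therefore gives exponential decay.

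In both cases the constants do not depend on the trajectory, and Lemma 1 shows that (1) is contracting.

*Necessity.* If (i) or (ii) fails, $\mathcal G$ has either a cycle of length $k=2$ with sign product $+1$, or a cycle of length $k\ge3$. Take the constant matrix $A$ with diagonal entries $-\alpha_i$, weights $M\sigma_{ij}$ on this cycle, and weights $\sigma_{ij}$ on the other edges. It is admissible. As $M\to\infty$, $A/M$ tends to a matrix whose nonzero eigenvalues are the $k$-th roots of the sign product. One of these has positive real part, so $A$ is unstable for large $M$.

If (i) and (ii) hold but (iii) fails, then $\lambda_*<0$. Theorem 2(b) with $\lambda=0$ gives an unstable admissible periodic system.

If (i)–(iii) hold but (iv) fails, some chain has a coloring with an active node. Take the motion $(S,y)$ of Proposition 3, and set $A=S-\operatorname{diag}(\alpha_i)$ on that chain. Its asymmetries equal one, so it is admissible. Since $\alpha_iy_i\equiv0$ for every $i$, the function $y$ is a nonzero periodic solution. ∎

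## IV. Discussion and extensions

### A. The required damping grows with the diameter.

Take a chain with $\alpha_i=\alpha$, $\rho_{ij}=\rho>0$ and diameter $\Delta\ge1$, counted in edges. Under (i) and (ii), Theorem 1 reduces to
$$\alpha\ge\rho\Delta/4 .$$
A star needs only $\alpha\ge\rho/2$, whatever the degree of its center. A path needs damping proportional to its length.

In comparison, Theorem 1 of [7], in the arXiv version, asserts contraction under (i), (ii), $a_{ii}<0$ and
$$-a_{ii}>\frac12\sum_{j\text{ neighbor of }i}\frac{\dot b_{ij}}{b_{ij}}\qquad\text{for all } i. \tag{12}$$

*Example 2:* Take a path of six nodes with $\alpha=\rho=1$. Every admissible system satisfies (12) with a uniform margin, even if absolute values are put inside the sum. However, $\lambda_*=1-\frac54<0$, so by Theorem 2(b) one of these systems is exponentially unstable.

Hence (12) is not sufficient. In the proof of [7, Proposition 1], the metric weight of a node is taken to be a product of asymmetries over its neighbors. By (3), it is the product along the whole path to the node where the construction starts. This does not affect the case of constant asymmetries.

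### B. Time-varying weights change the classical color test.

In our terminology, the classical theorem [2], [3] reads as follows. Consider a sign pattern that satisfies (i) and (ii), with negative diagonal entries at the damped nodes and zero diagonal entries elsewhere. All constant matrices with this pattern are Hurwitz if and only if there is no coloring that uses *exactly one* of the two active colors. Colorings with biased nodes correspond to the eigenvalue zero, and colorings with oscillating nodes to nonzero imaginary eigenvalues. Condition (iv) excludes, in addition, the colorings that use both.

The six-node path of Example 1 shows that this addition matters. We check directly that its constant matrices are Hurwitz. By (5), no eigenvalue has positive real part, and an eigenvector $v$ for an eigenvalue $\zeta$ on the imaginary axis has $v_2=0$. If $\zeta\ne0$, the first row of $Av=\zeta v$ gives $v_1=0$, and the following rows give $v=0$. If $\zeta=0$, rows 3, 5, 6, 4 and 2 give in turn $v_4=v_6=v_5=v_3=v_1=0$. Thus the agreement between linear and nonlinear sign stability that [7] found for constant asymmetries does not persist when self-loops are missing.

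For paths the test has a closed form. Call a maximal set of consecutive undamped nodes a *run*.

**Corollary 2.** *A chain that is a path satisfies (iv) if and only if an end node is damped, or two neighbors are damped, or some damped node lies between a run of length one and a run of length two.*

*Proof.* By (C4), a silent end node or two silent neighbors silence the whole path. This settles the first two cases. It also shows that, in a coloring with an active node, runs of length one or two are entirely active. By (C2) and (C3), a run of length one is then biased, and a run of length two is oscillating. A damped node between them violates (C4).

Conversely, suppose that none of the three cases occurs. Make the damped nodes silent. Make biased each run of length one, and each node separated from such a run by a single damped node. Make all other nodes oscillating. Runs of length two are then oscillating, and longer runs can be biased only at their ends, so (C2) and (C3) hold. Each damped node has two active neighbors of the same color, so (C4) holds. ∎

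On any chain, (iv) holds if the damped nodes form a zero forcing set. This means that, starting from them, one marks every node by repeatedly marking the only unmarked neighbor of a marked node. Conditions of this kind are used for strong structural controllability [12]. The four-node path of Example 1 shows that zero forcing is not necessary here. So (iv) lies strictly between zero forcing and the classical test.

### C. State-dependent bounds and interactions that change sign.

The setting of [7] allows interactions to vanish or change sign, and compares damping with asymmetry along trajectories. The derivation of (4)–(6) applies there too, because skew-symmetry of $s_{ij}=\sqrt{b_{ij}}\,a_{ij}$ needs only $a_{ji}=-b_{ij}a_{ij}$. Together with Lemmas 1 and 2, it gives the following replacement for (12).

**Corollary 3.** *Let $A$ be bounded, with $a_{ij}\equiv0$ whenever $i\ne j$ and $j\to i$ is not an edge, and assume (ii). Suppose that $a_{ji}=-b_{ij}a_{ij}$ for neighbors, where the $b_{ij}=1/b_{ji}$ are smooth and lie between two positive constants. Then (1) is contracting if there are $C,\lambda>0$ such that, for every chain and along every trajectory,*
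$$\int_s^t\max_i\Big(a_{ii}+\frac{\dot d_i}{2d_i}\Big)\le C-\lambda(t-s),\qquad t\ge s .$$
*In particular, it is contracting if $a_{ii}\le-\alpha_i$, $|\dot b_{ij}/b_{ij}|\le\rho_{ij}$ and $\lambda_*>0$.*

Here self-loops may even be positive at times. When the self-loops and asymmetries are prescribed 1-periodic functions of time, Proposition 1 shows that the mean of the integrand is exactly the supremum of the chain's growth rate over all interaction strengths.

All our sufficiency statements also hold on a convex forward-invariant region, with the hypotheses imposed only there. Indeed, the segment used in Lemma 1 and the trajectories issuing from it stay in that region.

## V. Concluding remarks

For the admissible systems of Definition 1, Theorem 1 determines exactly when the signs, the self-loop bounds and the bounds on the variation of the asymmetries guarantee contraction. Time variation enters in two ways. Varying asymmetries can supply energy, and condition (iii) gives the damping needed to offset this. Varying strengths, even with constant asymmetries, can keep energy away from the damped nodes, and condition (iv) says when this is impossible.

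Three questions remain open. Our counterexamples for (iii) and (iv) depend on time, so for time-invariant nonlinear systems we have shown only that these two conditions are sufficient. If the inequality in (A3) is made non-strict, our arguments leave undecided the boundary case $\alpha_i+\alpha_j=\rho(i,j)/2>0$. Finally, the rate in Proposition 2 comes from compactness, and an explicit estimate would be useful for design.
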